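# Unpaired Autocovariances Determine Cross-Modal Coupling Exactly When $CP>N$

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden source $x_t\in\mathbb R^N$ with unknown stationary linear dynamics is recorded through $A\in\mathbb R^{C\times N}$ in one session and through $\Pi\in\mathbb R^{P\times N}$ in another. We ask when the two autocovariance functions determine the cross-covariance function that a simultaneous recording would have shown. For $C,P\ge2$ and generic parameters, they determine it up to one global sign if and only if $CP>N$. No paired sample, shared channel, common row space or baseline operator is needed. If $\Pi$ and the spatial modes of the source are known, all of $A$ is determined up to that sign. When $CP\ge2N-1$, one linear system recovers the coupling, and it does so up to scale under unknown temporal filters and unequal sampling rates. We then solve the problem for any number of separate recordings with at least four channels each. They determine all their cross-covariances, up to a sign per recording, if and only if every partition of them into $q\ge2$ groups separates more than $N(q-1)$ pairs of channels. For $J$ recordings of $C$ channels the criterion is $JC^2>2N$.

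## 1 Introduction

Two instruments that observe the same source often cannot be aligned sample by sample. EEG and fMRI run on different time bases, and a microscope may image different neurons on different days. What remains is the second-order structure of each recording by itself. Anonymous (2026) proposes to learn a forward operator from such data by solving $B\Sigma_y^{(k)}B^T=\Sigma^{\mathrm{ref},(k)}$ for $B=\Pi A^\dagger$. Under simultaneous-diagonalisation hypotheses, that paper finds $2^{\min(P,C)}$ solutions and selects one by a warm start.

That identifiability theory needs the matching equations to be exactly solvable, which is ensured there by $\operatorname{row}(\Pi)\subseteq\operatorname{row}(A)$. One modality is then a linear function of the other. When $N\ge C+P$, however, the two row spaces generically meet only at zero. We determine what unpaired second-order statistics reveal without any such inclusion.

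We model the source and $J$ separate recordings by
$$x_{t+1}=Fx_t+w_t,\qquad y_{i,t}=A_ix_t+\epsilon_{i,t}\in\mathbb R^{C_i},\qquad i=1,\dots,J, \tag{1}$$
with all parameters unknown. Each recording reveals the modes of $F$ but leaves one scale per mode free, and every cross-covariance depends on these scales. The observation that fixes them is that a zero-lag cross-covariance can be extrapolated from positive lags or from negative lags. The two extrapolations must agree. For two recordings this gives $CP$ equations in $N$ unknowns.

We prove that this count decides global identifiability.

**(I)** *Two modalities.* If $CP>N$, then for every source satisfying an explicit regularity condition and almost all sensors, the only ambiguities are symmetries of the source itself. A time-reversible source has $2^N$ of them. A generic source has only $\pm I$.

**(II)** *A linear algorithm.* If $CP\ge2N-1$, the coupling is read from the null vector of one matrix.

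**(III)** *Any number of recordings.* A partition inequality is necessary and sufficient. Many small recordings can be aligned jointly even when no two of them can be aligned by themselves.

## 2 Related work

For independent Gaussian samples, two marginal laws do not determine a cross-covariance. This is the basic obstruction in statistical matching (Rässler, 2002). Sturma et al. (2023) and Timilsina et al. (2024) identify shared components of unpaired mixtures from features of the full distributions. We use only second moments.

In neuroscience the problem is called stitching (Turaga et al., 2013). Static low-rank completion needs an overlap of at least $N$ channels (Bishop & Yu, 2014). The closest work is Nonnenmacher et al. (2017), who study the model (1). They show that an overlap suffices if the shared channels form an observable system. They also remark that distinct eigenvalues allow latent dimensions to be matched without overlap. That remark is the starting point of Lemma 1. Matching eigenvalues still leaves $N$ scales per recording, and our theorems decide when those are determined.

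Simeon (2026) gives coverage conditions for local identifiability when every state coordinate is recorded in some session and the innovations are independent. Zhang & Takahashi (2026) stitch spectra from overlapping blocks. Here the recordings have no overlap, the innovation covariance is unrestricted, and $N$ may far exceed the total number of channels. Compared with Anonymous (2026), we assume linear source dynamics in place of attainability and simultaneous diagonalisation.

Our criterion has the form of the tree-packing condition of Tutte (1961) and Nash-Williams (1961). Its strict version also characterises generic global rigidity of body–bar frameworks (Connelly et al., 2013). That theorem does not apply here, because our constraints share their coefficients and cannot be chosen independently. We use classical realisation theory (Ho & Kalman, 1966; Kailath, 1980) and dimension counts of the kind familiar from phase retrieval (Balan et al., 2006). The exchange of kernel and cokernel in Lemma 8 is the device behind the symmetry of geometric rank (Kopparty et al., 2020).

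## 3 Setup and notation

| Symbol | Meaning |
|---|---|
| $F,\ S$ | dynamics and stationary covariance of $x$ |
| $A_i,\ G_i:=A_iS$ | operator of recording $i$, and its covariance with $x$ |
| $\mathbf A,\ \mathbf G$ | the $A_i$ stacked, and the $G_i$ stacked |
| $M:=\sum_iC_i,\ \ \mu:=\binom M2$ | numbers of channels and of channel pairs |
| $A_1=\Pi,\ A_2=A$ | the two-modality case, with $C_1=P$ and $C_2=C$ |

A *model* of order $N$ is a real tuple $(F,S,A_1,\dots,A_J)$ with $S\succ0$ and $S-FSF^T\succ0$. Its covariances are
$$\Sigma_{ij}(\tau):=A_iF^\tau SA_j^T,\qquad \tau\ge0. \tag{2}$$
The sensor noise is white and uncorrelated with the source, so it affects only lag zero. The *data* are the matrices $\Sigma_{ii}(\tau)$ for $\tau\ge1$.

A *rival* is any model of order at most $N$ with the same data. A model is *identifiable* if each rival satisfies $\Sigma'_{ij}(\tau)=\varepsilon_i\varepsilon_j\Sigma_{ij}(\tau)$ for all $i,j$ and $\tau\ge0$, with some signs $\varepsilon_i$. The signs are unavoidable, since $A_i$ and $-A_i$ give the same data.

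**Modal coordinates.** Call $F$ *simple* if its eigenvalues $\lambda_1,\dots,\lambda_N$ are distinct and satisfy $0<|\lambda_n|<1$. Write $F=V\Lambda V^{-1}$, with conjugate eigenvectors for conjugate eigenvalues. Modal coordinates replace $(F,S,A_i)$ by $(\Lambda,V^{-1}SV^{-T},A_iV)$. These matrices may be complex, and transposes are never conjugated. If $a_{in}$ and $g_{in}$ are the $n$-th columns of $A_i$ and $G_i$ in these coordinates, then
$$\Sigma_{ij}(\tau)=\sum_{n=1}^N\lambda_n^\tau\,a_{in}g_{jn}^T. \tag{3}$$

**Genericity.** Dimensions are complex unless stated otherwise, and *generic* means outside a proper algebraic subset. For fixed $F$, the real parameters form an open subset of a real form of the modal parameter space. A generic property therefore holds for almost every real parameter. Two covariance sequences of order at most $N$ agree once $2N$ consecutive initial terms agree. Hence the non-identifiable models form a semialgebraic set, to which Fubini's theorem applies.

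We repeatedly use the following *counting principle*. Let $\mathcal W$ be an irreducible variety, and let $Z$ and $\mathcal I\subseteq Z\times\mathcal W$ be constructible. If every slice $\{w:(z,w)\in\mathcal I\}$ has codimension greater than $\dim Z$, then $\dim\mathcal I<\dim\mathcal W$. A generic $w$ then lies in no slice.

## 4 Analysis

### 4.1 Two modalities

The first lemma holds for every $J$.

**Lemma 1.** *(1) Let $F$ be simple and all $a_{in},g_{in}$ nonzero. After a change of source coordinates, every rival has*
$$F'=F,\qquad A_i'=A_iD_i,\qquad G_i'=G_iD_i^{-T}, \tag{4}$$
*where $D_1=I$ and the $D_i$ are real, invertible and commute with $F$. In modal coordinates $D_i=\operatorname{diag}(d_{i1},\dots,d_{iN})$, and*
$$A_iD_iD_j^{-1}G_j^T=G_iD_i^{-1}D_jA_j^T\qquad\text{for all }i,j. \tag{5}$$
*Distinct tuples $D=(D_i)$ give distinct cross-covariances. The model is identifiable exactly when every rival has all $D_i=\pm I$.*

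*(2) Let $(F,S,\mathbf A)$ be a model with $\operatorname{rank}\mathbf A=M$. Let the real pair $(\mathbf A',\mathbf G')$ be sufficiently close to $(\mathbf A,\mathbf AS)$, with $\mathbf A'\mathbf G'^T$ symmetric. Then some model $(F,S',\mathbf A')$ has $\mathbf A'S'=\mathbf G'$.*

*Sketch.* Equation (4) is the uniqueness of minimal realisations. Equation (5) says that $\mathbf A'\mathbf G'^T=\mathbf A'S'\mathbf A'^T$ is symmetric. The full proof is in Appendix A. □

Call the source $(F,S)$ *regular* if $F$ is simple and all principal minors of $S$ in modal coordinates are nonzero. If $F$ is simple with real spectrum, this holds for every $S$ by positive definiteness. For any simple $F$ it holds for almost every $S$.

Join modes $n$ and $n'$ when $S_{nn'}\ne0$, and let $\nu$ be the number of connected components. These components are the mutually uncorrelated subsystems of the source. For a regular source, the symmetry group
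$$\mathcal G:=\{D\text{ diagonal}:DSD=S\}$$
consists of the $2^\nu$ sign matrices that are constant on components. Conjugate modes are always joined, because their entry of $S$ is the mean squared modulus of a modal coordinate. So the elements of $\mathcal G$ are real in the original coordinates.

Generically $\nu=1$. At the other extreme, $\nu=N$ exactly when $FS$ is symmetric, that is, when the source is time-reversible to second order.

**Lemma 2.** *For a regular source, the diagonal matrices $D$ with $\operatorname{rank}(DSD-S)\le r$ form a set of dimension at most $r$.*

*Proof.* Suppose a component has larger dimension. Then some $r+1$ coordinates $d_n$, $n\in I$, are algebraically independent on it. The principal minor of $DSD-S$ on $I$ is a polynomial in these coordinates alone, and it vanishes on the component. It is therefore the zero polynomial. But its value at $D=0$ is $\pm\det S_{II}\neq0$. □

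**Lemma 3.** *Let $C,P\ge2$, and let $X\in\mathbb C^{N\times N}$ have rank $r\ge1$. The set $\{(A,\Pi):AX\Pi^T=0\}$ has codimension at least*
$$\kappa(r):=\min\{CP,\ r+(C-1)(P-1),\ 2r\}. \tag{6}$$

*Proof.* The restriction of $A$ to the column space of $X$ is an arbitrary $C\times r$ matrix. So the condition $\operatorname{rank}(AX)=s$ has codimension $(C-s)(r-s)$. For such an $A$, the equation imposes $sP$ independent linear conditions on $\Pi$. The total is $CP$ for $s=C$ and $r+(C-1)(P-1)$ for $s=C-1$. For $s\le C-2$ it is at least $2(r-s)+2s=2r$. □

**Theorem 4.** *Let the source be regular, let $C,P\ge2$, and suppose $CP>N$. For almost every $(A,\Pi)$, every rival has $D_2\in\mathcal G$, and every element of $\mathcal G$ occurs. Exactly $2^\nu$ cross-covariance functions are therefore consistent with the data. If $\nu=1$, the model is identifiable.*

*Proof.* Since $S$ is invertible, Lemma 1 applies to generic $(A,\Pi)$. With $D=D_2$, equation (5) reads
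$$AX\Pi^T=0,\qquad X:=(DSD-S)D^{-1}.$$
Fix $1\le r\le N$. By Lemma 2, the matrices $D$ with $\operatorname{rank}X=r$ form a set of dimension at most $r$. By Lemma 3, each of them solves the equation only on a set of sensors of codimension at least
$$\kappa(r)\ge\min\{CP,r+1\}>r.$$
By the counting principle, generic sensors admit only $X=0$, which means $D\in\mathcal G$. Conversely, $(F,S,\Pi,AD)$ is a rival for each $D\in\mathcal G$. □

The ambiguity $\mathcal G$ would remain even if both operators were invertible. Above the threshold, two small arrays are thus as unambiguous as two complete views of the source.

**Corollary 5.** *In Theorem 4, let $\nu=1$ and $C\le N$. The following hold for almost every $(A,\Pi)$.*

1. *The data determine, up to sign, the regression operator $B=\Pi SA^T(ASA^T)^{-1}$ of $\Pi x$ on $Ax$. It equals $\Pi A^\dagger$ when $S=I$.*
2. *If $\Pi$ and the unordered set of eigenlines of $F$ are known, the data determine $A$ up to sign.*

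*Proof.* For (1), note that $B=\Sigma_{12}(0)\Sigma_{22}(0)^{-1}$. For (2), a rival has dynamics $TFT^{-1}$ and operators $\Pi T^{-1}$ and $\pm AT^{-1}$. The side information forces $\Pi T=\Pi$ and makes $T$ permute the eigenlines. Thus $Tv_n=c_nv_{\sigma(n)}$ for eigenvectors $v_n$, and $\Pi v_n=c_n\Pi v_{\sigma(n)}$. For generic $\Pi$, the vectors $\Pi v_n$ are nonzero and pairwise non-proportional. Hence $T=I$. □

Any baseline with $\langle A_0,A\rangle_F>0$ selects the remaining sign.

A prescribed aggregator, such as parcel averaging, is also covered. Changes of source coordinates act transitively on the $P\times N$ matrices of rank $P$ and preserve the conclusions. So for *every* such $\Pi$, identifiability and Corollary 5 hold for almost every $(F,S,A)$.

### 4.2 A linear algorithm

Treating $D$ and $D^{-1}$ as unrelated unknowns makes (5) linear. This costs about a factor of two in the threshold.

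**Proposition 6.** *Let $F$ be simple, $C,P\ge2$ and $CP\ge2N-1$. For almost every $(S,A,\Pi)$, the solutions $(u,v)\in\mathbb C^{2N}$ of*
$$\sum_nu_n\,a_{2n}g_{1n}^T=\sum_nv_n\,g_{2n}a_{1n}^T \tag{7}$$
*are exactly the multiples of the all-ones vector.*

*Sketch.* For a chain of weakly correlated modes, (7) degenerates to $AX\Pi^T=0$ with $X$ tridiagonal. The relevant matrices of rank $r$ have at most $2r$ parameters, so Lemma 3 applies. The full proof is in Appendix B. □

Up to a rescaling of its unknowns, (7) depends only on the directions of the $a_{in}$ and $g_{in}$. This allows a more general observation model:

- Each signal $A_ix$ passes through an unknown scalar filter $H_i(z)=\sum_{s=0}^{L}h_{is}z^s$. The gains $\gamma_{in}:=H_i(\lambda_n)H_i(\lambda_n^{-1})$ are nonzero.
- The sensor noise may be correlated in time up to the known lag $L$.
- The reference is sampled at every $m$-th step, where $m$ is known and the $\lambda_n^m$ are distinct.

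**Corollary 7.** *Under these conditions and those of Proposition 6, the following procedure returns the unfiltered functions $\Sigma_{21}$ and $\Sigma_{12}$ up to one common scalar. Without filters it returns them up to one common sign.*

1. *Apply the Ho–Kalman algorithm to $2N$ consecutive available lags beyond $L$ of each autocovariance. Diagonalise, to write each as a sum of $N$ exponentials with matrix coefficients.*
2. *Match the node $\lambda_n$ of recording 2 with the node $\lambda_n^m$ of the reference. Factor their rank-one coefficients in any way as $\hat a_{in}\hat g_{in}^T$.*
3. *Find a nonzero solution $(u,v)$ of (7), written with the hatted vectors.*
4. *Return $\sum_nu_n\lambda_n^\tau\hat a_{2n}\hat g_{1n}^T$ and $\sum_nv_n\lambda_n^\tau\hat a_{1n}\hat g_{2n}^T$. Without filters, first scale $(u,v)$ so that $u_1v_1=1$.*

*Proof.* For $\tau>L$, the observed autocovariance is $\sum_n\gamma_{in}\lambda_n^\tau a_{in}g_{in}^T$. Hence $\hat a_{in}=s_{in}a_{in}$ and $\hat g_{in}=\gamma_{in}s_{in}^{-1}g_{in}$ for some nonzero $s_{in}$. By Proposition 6, for some $c\ne0$,
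$$u_n=\frac{c\,s_{1n}}{s_{2n}\gamma_{1n}},\qquad v_n=\frac{c\,s_{2n}}{s_{1n}\gamma_{2n}}.$$
By (3), the outputs are $c\Sigma_{21}(\tau)$ and $c\Sigma_{12}(\tau)$. Without filters, $u_1v_1=c^2$. □

### 4.3 Any number of recordings

For a partition $\mathcal P$ of the recordings, let $e(\mathcal P)$ be the number of unordered pairs of channels that lie in different parts. The criterion is
$$e(\mathcal P)>N(|\mathcal P|-1)\qquad\text{for every partition with }|\mathcal P|\ge2. \tag{8}$$

If the parts contain $M_1,\dots,M_q$ channels, then $e(\mathcal P)=\frac12(M^2-\sum_pM_p^2)$. For given $q$, this is smallest when the $q-1$ smallest recordings are singletons, by majorisation. So (8) consists of only $J-1$ inequalities. For equal sizes $C$ they read $C^2(J-q/2)>N$, and together they reduce to $JC^2>2N$.

The proof of Theorem 4 does not extend, because the equations for different pairs of recordings share their sensors. The next lemma bounds the codimension of the whole system by averaging over modes.

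**Lemma 8.** *Let $N\ge2M-2\sqrt M$. Fix complex numbers $m^{(n)}_{\alpha\beta}$ and $c_{\alpha\beta}$. Let $e_n$ count the pairs $\alpha<\beta$ with $m^{(n)}_{\alpha\beta}\ne m^{(n)}_{\beta\alpha}$. Consider the set of $(\mathbf A,\mathbf G)\in(\mathbb C^{M\times N})^2$ such that, for all $\alpha<\beta$,*
$$\begin{aligned}
\sum_n\big(\mathbf A_{\alpha n}\mathbf G_{\beta n}-\mathbf A_{\beta n}\mathbf G_{\alpha n}\big)&=0,\\
\sum_n\big(m^{(n)}_{\alpha\beta}\mathbf A_{\alpha n}\mathbf G_{\beta n}-m^{(n)}_{\beta\alpha}\mathbf A_{\beta n}\mathbf G_{\alpha n}\big)&=c_{\alpha\beta}.
\end{aligned} \tag{9}$$
*This set has codimension at least $\mu+\frac1N\sum_ne_n$.*

*Sketch.* The system is linear in $\mathbf G$. A dependence among its equations gives, for each mode, a matrix $R_n$ annihilated by the $n$-th column of $\mathbf A$. If the $R_n$ have high rank, few $\mathbf A$ admit the dependence. If any one of them has low rank, there are few such dependences. Averaging the second bound over $n$ cancels the ranks. The full proof is in Appendix C. □

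**Proposition 9.** *Let $F$ be simple, let all $C_i\ge4$, and assume (8). Then the model is identifiable for almost every $(S,A_1,\dots,A_J)$.*

*Sketch.* For each mode $n$, let $\mathcal P_n$ group the recordings with equal $d_{in}^2$. The tuples $D$ with given partitions have $\sum_n(|\mathcal P_n|-1)$ parameters. By Lemma 8, each solves (5) only in codimension at least $\frac1N\sum_ne(\mathcal P_n)$. Condition (8) says that the second number is larger. When $N<2M$, we first discard channels. The full proof is in Appendix C. □

**Proposition 10.** *Let all $C_i\ge2$.*

1. *Suppose some partition has $e(\mathcal P)<N(|\mathcal P|-1)$. Then, for every simple $F$, almost every model has a continuum of rivals with distinct cross-covariances.*
2. *Suppose (8) fails only through equalities, and either $J=2$ or all $C_i\ge4$. Then, for every real diagonal simple $F$, a nonempty open set of $(S,A_1,\dots,A_J)$ is not identifiable.*

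*In both cases the rivals have the same $F$ and $A_1$ as the true model.*

The proof is in Appendix C. Since $F$ and $A_1=\Pi$ are unchanged, the threshold in Corollary 5(2) is also sharp.

**Main result.** Theorem 4 and Propositions 9 and 10 combine as follows.

**Theorem 11.** *Suppose all $C_i\ge4$, or $J=2$ and both $C_i\ge2$. The following are equivalent.*

- *For every simple $F$, the model is identifiable for almost every $(S,A_1,\dots,A_J)$.*
- *Condition (8) holds.*

*For two modalities the condition is $CP>N$. For $J$ recordings of $C$ channels it is $JC^2>2N$.*

**Illustration.** With 64 electrodes and 400 parcels, the coupling is generically determined for $N<25{,}600$, and the linear algorithm applies for $N\le12{,}800$. One hundred separate recordings of ten channels can be aligned for $N<5000$, although they contain only 1000 channels in all. Any two of them suffice only for $N<100$.

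## 5 Discussion

**Other instances.** Theorem 11 gives the exact condition for stitching neural populations with no overlap in the linear latent model of Nonnenmacher et al. (2017). For Gaussian sources with independent Gaussian sensor noises, the separate laws determine the joint law up to the signs. Any prior that identifies the forward operator from simultaneous recordings can then be applied to unpaired ones.

**Regime scope.** Some lower bound on the $C_i$ is necessary. Take $N\ge2$ and $J>2N$ single-channel recordings, so that (8) holds. A channel with modal row $a^T$ reveals only the entrywise product $a\circ Sa$. This map of $a$ is generically a local diffeomorphism, as the case $S=I$ shows. So the operators can absorb every small change of $S$. Only the $N$-dimensional family $DSD$ among these changes preserves the cross-covariances. For $J\ge3$, designs containing recordings of two or three channels are not settled in general. Appendix C covers them when $N\ge2M-2\sqrt M$.

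**Other limitations.** All sessions must share the same $(F,S)$. The bound on a rival's order is essential, since $J$ independent copies of the source reproduce the data. The value of $N$ need not be known, because it is the Hankel rank of any one recording.

The results concern population covariances. We give no sample-size bound, and the realisation step can be badly conditioned when $N$ is much larger than $C_i$. We give an efficient algorithm only under the hypotheses of §4.2, and its filters are common to all channels of a modality.

## AI use statement

This text and its proofs were produced by an AI system. They have not been machine-checked.

## Reproducibility statement

The paper contains no experiments. Proofs that are only sketched in §4 are completed in Appendices A–C. Appendix D lists the hypotheses.

## A Proofs for §4.1: two modalities

### Proof of Lemma 1

(1) We use the state-space isomorphism theorem (Kailath, 1980, Chapter 6). Let $(H,F,K)$ be a real observable and controllable triple of order $N$. Then every real triple of order at most $N$ with the same sequence $(HF^\tau K)_{\tau\ge0}$ equals $(HT^{-1},TFT^{-1},TK)$ for some real invertible $T$.

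The triple $(A_i,F,FG_i^T)$ generates the data of recording $i$. It is observable and controllable, because the $\lambda_n$ are distinct and the vectors $a_{in}$ and $\lambda_ng_{in}$ are nonzero. Since $F$ is invertible, a rival therefore satisfies
$$F'=T_iFT_i^{-1},\qquad A_i'=A_iT_i^{-1},\qquad G_i'^T=T_iG_i^T.$$
Change the rival's coordinates so that $T_1=I$. Then $F'=F$, and each $D_i:=T_i^{-1}$ commutes with $F$. This proves (4).

A matrix that commutes with a simple $F$ is diagonal in modal coordinates. Equation (5) is the identity $A_i'G_j'^T=A_i'S'A_j'^T=G_i'A_j'^T$. Finally,
$$\Sigma'_{i1}(\tau)=\sum_nd_{in}\lambda_n^\tau a_{in}g_{1n}^T.$$
The sequences $(\lambda_n^\tau)_\tau$ are linearly independent, so this function determines $D_i$. It equals $\pm\Sigma_{i1}$ only if $D_i=\pm I$. Conversely, $D_i=\varepsilon_iI$ for all $i$ gives $\Sigma'_{ij}=\varepsilon_i\varepsilon_j\Sigma_{ij}$.

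(2) Let $Q=\mathbf A'^\dagger$, a right inverse of $\mathbf A'$, and let $\Delta=\mathbf G'-\mathbf A'S$. Then $\Delta\mathbf A'^T$ is symmetric. Hence
$$S':=S+Q\Delta+\Delta^TQ^T-Q\Delta\mathbf A'^TQ^T \tag{10}$$
is symmetric and satisfies $\mathbf A'S'=\mathbf G'$. It is close to $S$, so $S'\succ0$ and $S'-FS'F^T\succ0$. □

## B Proofs for §4.2: a linear algorithm

### Proof of Proposition 6

Equation (7) is
$$A\big(\operatorname{diag}(u)\,S-S\operatorname{diag}(v)\big)\Pi^T=0,$$
and the all-ones vector solves it. Having rank at least $2N-1$ is a Zariski-open condition on $(S,A,\Pi)$. So it suffices to find one complex instance of that rank.

**Step 1: a tridiagonal problem.** Let $\mathcal T$ be the space of tridiagonal matrices with $X_{n+1,n}=-X_{n,n+1}$. It has dimension $2N-1$. We show that $X\mapsto AX\Pi^T$ is injective on $\mathcal T$ for generic $(A,\Pi)$.

The zeros on the superdiagonal split $X$ into diagonal blocks. A block of size $k$ has rank $k$ or $k-1$. In the first case it has $2k-1$ parameters. In the second its determinant vanishes, which leaves at most $2k-2$. So the matrices of rank $r\ge1$ in $\mathcal T$, taken up to scale, form a set of dimension at most
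$$\delta_r:=\min\{2r-1,\ 2N-2\}.$$

Next, $(C-1)(P-1)\ge N-1$. If one of $C,P$ equals 2, this holds because the other is at least $N$. Otherwise $(C-2)(P-2)\ge1$, which gives $2(C-1)(P-1)+1\ge CP\ge2N-1$.

For $1\le r\le N$, it follows that
$$\kappa(r)\ge\min\{2N-1,\ r+N-1,\ 2r\}>\delta_r.$$
Lemma 3 and the counting principle give the injectivity.

**Step 2: degeneration.** Fix such a pair $(A,\Pi)$. Let $K$ be the adjacency matrix of the path on $N$ vertices, and put $S=I+\eta K$. For diagonal $Y,Z$ with $Z_{11}=0$, take $\operatorname{diag}(u)=Y+Z/\eta$ and $\operatorname{diag}(v)=Z/\eta$. Then
$$\operatorname{diag}(u)\,S-S\operatorname{diag}(v)=Y+(ZK-KZ)+\eta YK.$$
At $\eta=0$ the right side maps the pairs $(Y,Z)$ bijectively onto $\mathcal T$. Its composition with $X\mapsto AX\Pi^T$ is therefore injective at $\eta=0$, and hence for small $\eta\ne0$. For such $\eta$, the system (7) has rank at least $2N-1$. □

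## C Proofs for §4.3: any number of recordings

### Proof of Lemma 8

Let $\mathcal X$ be the solution set, and let $\bar e=\frac1N\sum_ne_n$. Write $a_n,g_n\in\mathbb C^M$ for the columns of $\mathbf A$ and $\mathbf G$.

**Step 1: from kernels to cokernels.** For fixed $\mathbf A$, the left sides of (9) define a linear map $L_{\mathbf A}:\mathbb C^{MN}\to\mathbb C^{2\mu}$ of $\mathbf G$. Identify the dual of the target with pairs $(\Theta,\Omega)$ of skew-symmetric $M\times M$ matrices. Then
$$\langle(\Theta,\Omega),L_{\mathbf A}\mathbf G\rangle=\sum_na_n^TR_ng_n,\qquad (R_n)_{\alpha\beta}:=\Theta_{\alpha\beta}+m^{(n)}_{\alpha\beta}\Omega_{\alpha\beta}.$$
So $\ker L_{\mathbf A}^T$ is the fibre over $\mathbf A$ of
$$\mathcal X^*:=\{(\mathbf A,\Theta,\Omega):a_n^TR_n=0\text{ for all }n\}.$$
The fibre of $\mathcal X$ over $\mathbf A$ is empty or has dimension $MN-2\mu+\dim\ker L_{\mathbf A}^T$. Stratifying the matrices $\mathbf A$ by the rank of $L_{\mathbf A}$ gives
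$$\dim\mathcal X\le MN-2\mu+\dim\mathcal X^*. \tag{11}$$

**Step 2: stratification by ranks.** For $r=(r_1,\dots,r_N)$, let $\mathcal Z_r$ be the set of $(\Theta,\Omega)$ with $\operatorname{rank}R_n=r_n$ for all $n$. Over a point of $\mathcal Z_r$, each $a_n$ ranges over a subspace of codimension $r_n$. Hence
$$\dim\mathcal X^*=\max_r\Big(\dim\mathcal Z_r+MN-\sum_nr_n\Big). \tag{12}$$

**Step 3: a bound from each mode.** The matrices with zero diagonal and rank $k\ge1$ form a set of dimension at most $2Mk-M-k^2$. To see this, write such a matrix as $UW^T$ with $U,W\in\mathbb C^{M\times k}$. The zero diagonal imposes $M$ nontrivial equations in disjoint sets of variables, and each matrix has a $k^2$-dimensional set of factorisations.

Since $M+k^2\ge2k\sqrt M$, this dimension is at most $k(2M-2\sqrt M)\le Nk$. The bound $Nk$ also holds for $k=0$.

Each $R_n$ has zero diagonal. For $\alpha<\beta$,
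$$(R_n)_{\alpha\beta}=\Theta_{\alpha\beta}+m^{(n)}_{\alpha\beta}\Omega_{\alpha\beta},\qquad -(R_n)_{\beta\alpha}=\Theta_{\alpha\beta}+m^{(n)}_{\beta\alpha}\Omega_{\alpha\beta}.$$
So the linear map $(\Theta,\Omega)\mapsto R_n$ has a kernel of dimension $\mu-e_n$. It follows that
$$\dim\mathcal Z_r\le\mu-e_n+Nr_n\qquad\text{for every }n. \tag{13}$$

**Step 4: averaging.** The average of (13) over $n$ is $\dim\mathcal Z_r\le\mu-\bar e+\sum_nr_n$. By (12), $\dim\mathcal X^*\le MN+\mu-\bar e$. By (11), $\dim\mathcal X\le2MN-\mu-\bar e$. □

### Preliminaries for Propositions 9 and 10

For $M\le N$, define
$$\mathcal W_N:=\{(\mathbf A,\mathbf G)\in(\mathbb C^{M\times N})^2:\ \operatorname{rank}\mathbf A=M,\ \ \mathbf A\mathbf G^T\text{ symmetric}\}.$$
This is a vector bundle over the full-rank matrices, so it is smooth and irreducible, of dimension $2MN-\mu$. The map $(S,\mathbf A)\mapsto(\mathbf A,\mathbf AS)$, with $S$ symmetric, is a surjective bundle map onto it. This follows from (10), with any right inverse as $Q$. Generic properties therefore pull back from $\mathcal W_N$ to the parameters, and so do almost-everywhere properties of its real version.

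We write $D\cdot w$ for the action (4) on $w=(\mathbf A,\mathbf G)$. If all $C_i\ge c$, then
$$e(\mathcal P)=\tfrac12\sum_pM_p(M-M_p)\ \ge\ \tfrac c2M(|\mathcal P|-1). \tag{14}$$

### Proof of Proposition 9

We show that, for generic $(S,\mathbf A)$, every complex solution of (5) has $D_iD_j^{-1}=\pm I$ for all $i,j$. Lemma 1 then gives identifiability.

**Step 1: the case $N\ge\max\{M,\,2M-2\sqrt M\}$.** This step uses (8) but no lower bound on the $C_i$.

Given $D$ with $D_1=I$, let $\mathcal P_n$ group the recordings with equal $d_{in}^2$. Let $i(\alpha)$ be the recording that contains channel $\alpha$, and put
$$m^{(n)}_{\alpha\beta}=d_{i(\alpha)n}/d_{i(\beta)n}.$$
The first line of (9) holds on $\mathcal W_N$. The second line, with $c_{\alpha\beta}=0$, is (5). Also $m^{(n)}_{\alpha\beta}\neq m^{(n)}_{\beta\alpha}$ exactly when $\mathcal P_n$ separates $\alpha$ and $\beta$. By Lemma 8, a fixed $D$ solves (5) only on a subset of $\mathcal W_N$ of codimension at least $\frac1N\sum_ne(\mathcal P_n)$.

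The tuples $D$ with prescribed partitions form a set of dimension $\sum_n(|\mathcal P_n|-1)$. If some $\mathcal P_n$ has two or more parts, (8) gives
$$\frac1N\sum_ne(\mathcal P_n)>\sum_n(|\mathcal P_n|-1).$$
There are finitely many sequences of partitions, so the counting principle excludes all such $D$ for generic parameters.

The remaining tuples have all $d_{in}=\pm1$, and there are finitely many of them. For these, (5) with $j=1$ reads $A_i(D_iS-SD_i)A_1^T=0$. Unless $D_i=\pm I$, this is a nontrivial polynomial condition on $(S,\mathbf A)$.

**Step 2: the case $N<2M$.** Discarding channels or recordings leaves a subsystem of (5), and (5) involves only the ratios $D_iD_j^{-1}$. It therefore suffices to place every pair of recordings in a smaller design for which the claim is known.

- *$N\ge8J$.* Keep $M'=\lfloor N/2\rfloor+1$ channels, with at least four in each recording. This is possible because $4J<M'\le M$. Since $2M'>N$, inequality (14) gives (8). Since $N\ge2M'-2$, Step 1 applies.
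- *$24\le N<8J$.* Keep any $\lfloor N/8\rfloor+1$ recordings, with four channels each. Their total $M'$ satisfies $M'\ge16$ and $2M'-8\le N<2M'$. Again (14) gives (8), and Step 1 applies.
- *$18\le N\le23$ and $N<8J$.* Keep any three recordings, with four channels each. Then $M'=12$, and $2M'-2\sqrt{M'}<18\le N<2M'$.
- *$N\in\{16,17\}$ and $N<8J$.* Keep any three recordings, with $4$, $4$ and $3$ channels. Then $2M'-2\sqrt{M'}<16$. The two-part partitions have $e\ge24>N$, and the three-part partition has $e=40>2N$.
- *$N\le15$.* Every pair has $C_iC_j\ge16>N$. A generic $S$ is regular with $\nu=1$, so the proof of Theorem 4 applies to each pair. □

### Proof of Proposition 10

Take a partition that violates (8), strictly in case (1). Merge each of its parts into one recording, keeping $A_1$ in the first. A rival for the merged design is also a rival for the original design. We may therefore assume that the partition consists of singletons, so that
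$$e:=\sum_{i<j}C_iC_j\le N(J-1).$$
By (14), $M\le N$.

**(1)** We work over $\mathbb R$, in the original coordinates. Let $\mathcal D$ be the group of tuples $(I,D_2,\dots,D_J)$ of invertible matrices that commute with $F$. It has dimension $N(J-1)$. Let $\mathcal W$ be the real version of $\mathcal W_N$. Let $\mathcal Y$ be the set of $(\mathbf A,\mathbf G)$ such that each $A_i$ has full row rank and each $A_iG_i^T$ is symmetric. This is a manifold of dimension $\dim\mathcal W+e$, and $\mathcal D$ acts on it.

Consider the analytic map
$$\Phi:\mathcal D\times\mathcal W\to\mathcal Y,\qquad \Phi(D,w)=D\cdot w.$$
By equivariance, its rank at $(D,w)$ does not depend on $D$. By analyticity, the rank is locally constant near almost every $w$. For such $w$, the constant rank theorem shows that the fibre through $(I,w)$ is locally a manifold of dimension at least $N(J-1)-e>0$.

The points of this fibre have the form $(D,D^{-1}\cdot w)$. So there is a continuum of $D$ near $I$ with $D^{-1}\cdot w\in\mathcal W$. By Lemma 1(2), each gives a model. The action preserves every $A_iF^\tau G_i^T$, so these models are rivals. Their cross-covariances are distinct by Lemma 1(1).

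**(2)** Now $e=N(J-1)$, and every partition satisfies $e(\mathcal P)\ge N(|\mathcal P|-1)$. Put $d_{in}=\exp\xi_{in}$, with $\xi_{1n}=0$. The linearisation of (5) at $D=I$ is the square system
$$\sum_n(\xi_{in}-\xi_{jn})\big(a_{in}g_{jn}^T+g_{in}a_{jn}^T\big)=0,\qquad i<j. \tag{15}$$

*Claim: (15) is nonsingular for a generic member of the family $S=S_0\oplus1$.*

For $J=2$, take $S=I$. Choose the $N=CP$ matrices $a_{1n}a_{2n}^T$ to be the matrix units. Then (15) is nonsingular, and one instance proves the claim.

Suppose instead that all $C_i\ge4$. Then $N\ge2M$ by (14). In this family $g_N=a_N$, so it suffices to treat generic points of the irreducible variety $\mathcal W^0=\mathcal W_{N-1}\times\mathbb C^M$. Restrict to the dense open set where all $a_{iN}\ne0$ and the kernel of (15) has its minimal dimension $k$. The kernels form an irreducible vector bundle $\mathcal K$ of dimension $\dim\mathcal W^0+k$.

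For $n<N$, group $i$ with $j$ if $\xi_{in}=\xi_{jn}$ identically on $\mathcal K$. Permuting the first $N-1$ modes preserves $\mathcal K$, so all these $n$ give the same partition $\mathcal P$. If $i$ and $j$ lie in one part, their equation in (15) reduces to
$$2(\xi_{iN}-\xi_{jN})\,a_{iN}a_{jN}^T=0.$$
Hence $\xi$ is constant on the parts for mode $N$ as well. It therefore ranges over a space of dimension at most $N(|\mathcal P|-1)$.

On a dense open subset of $\mathcal K$, we have $\xi_{in}\ne\xi_{jn}$ for all $n<N$ whenever $\mathcal P$ separates $i$ and $j$. Fix such a $\xi$, and fix $a_N$. Apply Lemma 8 to the first $N-1$ modes, with
$$m^{(n)}_{\alpha\beta}=\xi_{i(\alpha)n}-\xi_{i(\beta)n}$$
and with the term of mode $N$ moved into $c_{\alpha\beta}$. This is allowed because $N-1\ge2M-2\sqrt M$. It shows that $\xi$ solves (15) only in codimension at least $e(\mathcal P)$ in $\mathcal W^0$. Thus
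$$\dim\mathcal K\le N(|\mathcal P|-1)+\dim\mathcal W^0-e(\mathcal P)\le\dim\mathcal W^0.$$
So $k=0$, which proves the claim.

Let $D^\circ$ have $D_J^\circ=\operatorname{diag}(1,\dots,1,-1)$, with all other components equal to $I$. This tuple maps the family $S=S_0\oplus1$ to itself. By the claim, there is a real model $w^\circ$ in the family such that, at $D^\circ\cdot w^\circ$, the stacked operator has rank $M$, all $a_{in},g_{in}$ are nonzero, and (15) is nonsingular.

Then $D^\circ$ is a nondegenerate solution of the square system (5) at $w^\circ$. By the implicit function theorem, every nearby model, with $S$ unrestricted, has a real solution $D$ near $D^\circ$. Lemma 1(2), applied at the model $D^\circ\cdot w^\circ$, turns this solution into a rival. Since $D_J\ne\pm I$, none of these nearby models is identifiable. □

## D Hypothesis ledger

| Hypothesis | Used by | Role |
|---|---|---|
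| common source, and rivals of order at most $N$ | all identifiability results | excludes independent copies of the source |
| $F$ simple | Lemma 1 and its consequences | reduces alignment to one scale per mode |
| nonzero principal minors of the modal $S$ | Lemma 2, Theorem 4 | bounds the low-rank strata; automatic for real spectrum |
| $\nu=1$ | Corollary 5 | leaves a single sign |
| $CP\ge2N-1$ | Proposition 6, Corollary 7 | necessary for (7) to have a one-dimensional kernel |
| all $C_i\ge4$, for $J\ge3$ | Propositions 9 and 10(2) | permits the reduction to Lemma 8 |
| condition (8) | Theorem 11 | necessary and sufficient |
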